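\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\cX}{\mathcal X}
\newcommand{\cR}{\mathcal R}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bh}{\mathbf h}
\newcommand{\bg}{\mathbf g}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}

\title{On the Amount of Randomization Needed\\ in Adversarially Robust Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With two classes, one deterministic classifier can match the adversarial risk of any probabilistic classifier. With $K\ge3$ classes it can fall behind by $1/2-1/K$. In this paper, we determine how this gap closes when one may randomize over $M$ deterministic classifiers. For $K\ge M(M+1)$, we show that the largest possible gap is exactly $1/(M+1)-1/K$, which contains both earlier facts as the case $M=1$. For all $K\ge3$ and $M\ge1$, we show that it is $(1-1/K)^M/\min\{M,K\}$ up to universal constant factors, for every norm and in every dimension $d\ge2$. The upper bounds hold for arbitrary data distributions and are achieved by explicit ensembles that threshold the given classifier. Finally, we deduce that the worst-case cost of using only $b$ random bits per prediction is of order $2^{-b}$ for every $K\ge3$.
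\end{abstract}

\section{Introduction}

A small perturbation of the input can change the prediction of an accurate classifier \cite{szegedy}. One possible defense is to randomize the prediction, so that the attacker must commit to a perturbation before the label is drawn. A simple way to do so is a randomized ensemble, which stores finitely many deterministic classifiers and samples one for each query \cite{pinot,meunier}.

Gnecco Heredia et al.\ \cite[Section 4]{source} proved that randomization can be removed at no cost when there are two classes: some threshold of a probabilistic classifier always has equal or smaller adversarial risk. An example of Garc\'ia Trillos et al.\ \cite{trillos} shows that this fails with three classes, and the multiclass case was left open in \cite{source}.

Later work compares a single deterministic classifier with unrestricted randomization. For finitely supported data, the best probabilistic classifier solves a fractional packing problem \cite{feige,dai}. Gnecco Heredia et al.\ \cite{unveiling} identify the benefit of randomization with the integrality gap of this problem and show that it can approach $1/2$. Most recently, Zhang et al.\ \cite[Corollary 4.3]{zhang} prove that its largest value over countably supported distributions with $K$ classes is $1/2-1/K$. In another direction, Dbouk and Shanbhag \cite{dbouk} bound the risk of an ensemble in terms of the risks of its members, without comparing it to the best probabilistic classifier.

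Since one classifier is not enough, how many are needed? We answer this question through the following contributions.
\begin{itemize}
\item \textbf{From probabilistic classifiers to small ensembles:} We turn any probabilistic classifier into an ensemble of $M$ deterministic ones at a cost of at most $1/N-1/\max\{K,N(N-1)\}$ in adversarial risk. Here $N$ is an explicit integer, equal to $M+1$ for $M<K$ and growing exponentially afterwards. For $K=2$ and $M=1$ the cost is zero, as in \cite{source}. For all $K\ge M(M+1)$ it is $1/(M+1)-1/K$, and \emph{this value is exact}. See Section~\ref{sec:upper}.
\item \textbf{Distributions that require large ensembles:} For all $K\ge3$ and $M\ge1$, and in every normed space of dimension at least two, we construct a distribution on which \emph{every ensemble of size $M$ loses a universal constant times $1/N$}. This holds even if the members and the weights are chosen with knowledge of the distribution. See Section~\ref{sec:lower}.
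\item \textbf{Counting classifiers and random bits:} We deduce the ensemble size and the number of random bits needed to come within $\delta$ of the optimal risk. See Section~\ref{sec:app}.
\end{itemize}

\paragraph{Notation:} We write $[K]=\{1,\dots,K\}$ and $t_+=\max\{t,0\}$. The probability simplex of $\R^K$ is $\Delta^K$, and $\ind{\cdot}$ is an indicator. A number is dyadic if it is an integer divided by a power of two. All constants hidden in $O(\cdot)$ and $\Theta(\cdot)$ are universal.

\section{Preliminaries}

\subsection{Adversarial Risk and Threat Model}

Fix a Borel set $\cX\subseteq\R^d$, a norm, a budget $\epsilon>0$ and a number of classes $K\ge2$. Let $B_\epsilon(x)$ be the closed ball of radius $\epsilon$ around $x$ in $\cX$. Deterministic classifiers are Borel maps $h:\cX\to[K]$, and probabilistic classifiers are Borel maps $\bh:\cX\to\Delta^K$. As in \cite{source}, the attacker knows $\bh$ but does not see the random draw. For a distribution $\rho$ on $\cX\times[K]$, the \emph{robust score} and the \emph{adversarial risk} of $\bh$ are
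\[
a_{\bh}(x,y)=\inf_{x'\in B_\epsilon(x)}\bh(x')_y,
\qquad
\cR_\rho(\bh)=1-\E_{(x,y)\sim\rho}\,[a_{\bh}(x,y)].
\]
The set $\{a_{\bh}<t\}$ is a projection of a Borel set, so $a_{\bh}$ is universally measurable and the expectation is defined under the completion of $\rho$. Let $\cR_\rho^*$ be the infimum of the risk over all probabilistic classifiers.

\subsection{Randomized Ensembles of a Given Size}

A \emph{randomized ensemble classifier (REC) of size $M$} is given by deterministic classifiers $h_1,\dots,h_M$, not necessarily distinct, and weights $\mu\in\Delta^M$. It is the probabilistic classifier $\bg(x)_y=\sum_m\mu_m\ind{h_m(x)=y}$. Let $\cR_\rho^M$ be the infimum of the risk over all RECs of size $M$.

\begin{definition}[Ensemble gap]
For the given $\cX$, norm and budget, the ensemble gap is
\[
\Gamma(K,M)=\sup_\rho\,\big(\cR_\rho^M-\cR_\rho^*\big).
\]
\end{definition}

The result of \cite{source} gives $\Gamma(2,M)=0$ for all $M\ge1$. Our bounds are expressed with the integers
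\begin{equation}\label{eq:N}
N_K(0)=1,\qquad N_K(m)=N_K(m-1)+w_m,\qquad w_m=\Big\lceil \frac{N_K(m-1)}{K-1}\Big\rceil .
\end{equation}
To estimate them, put $k=K-1$ and $\theta=1+1/k$. We have $N_K(m)\ge\theta N_K(m-1)$ and $N_K(m)+k-1\le\theta\,(N_K(m-1)+k-1)$. Also, $w_m=1$ as long as $N_K(m-1)\le k$. Since $N_K(k-1)=k$ and $\theta^{k-1}\le e$, this gives
\begin{equation}\label{eq:Nbounds}
N_K(M)=M+1\quad (M\le K-1),
\qquad
e^{-1}k\theta^M\le N_K(M)\le k\theta^M\quad(M\ge K-2).
\end{equation}
In particular, $1/N_K(M)=\Theta\big((1-1/K)^M/\min\{M,K\}\big)$ for $M\ge1$.

\section{From Probabilistic Classifiers to Small Ensembles}\label{sec:upper}

Section~\ref{sec:round} constructs the ensemble, and Section~\ref{sec:exact} shows that its guarantee is exact when there are many classes. Proofs not given in the main text are in Appendix~\ref{app}.

\subsection{Building an Ensemble From Thresholds}\label{sec:round}

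The construction has two steps. We first round the class probabilities to multiples of $1/n$. Each class is rounded by a nondecreasing function of its own probability, so that the guarantee survives the infimum over the attack ball.

\begin{lemma}\label{lem:round}
Let $n\ge1$, $N=n+1$ and $L=\max\{K,nN\}$. Draw a uniform $n$-element subset $S$ of $[L]$ and, independently, $\xi$ uniform on $[0,1/L]$. For $y\in[K]$ and $j\in[n]$, set
\[
\tau_{y,j}=
\begin{cases}
1/N-\xi&\text{if $j=1$ and $y\in S$},\\
j/N+(N-j)\xi&\text{otherwise,}
\end{cases}
\qquad
f_y(q)=\sum_{j=1}^n\ind{q>\tau_{y,j}}.
\]
\begin{enumerate}
\item[(i)] For every draw and every $(q_1,\dots,q_K)\in\Delta^K$, we have $\sum_yf_y(q_y)\le n$.
\item[(ii)] For every $y$ and every $q\in[0,1]$, we have $\E f_y(q)\ge n\,(q-1/N+1/L)$.
\end{enumerate}
\end{lemma}

For $n=1$ these are the thresholds used by Zhang et al.\ \cite{zhang}. For $\xi=0$ the rounding is a variant of a dual feasible function from bin packing \cite{fekete}.

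The rounded classifier is a uniform REC of size $n$. The second step reduces the number of members by using unequal weights. It relies on the greedy generating partition of Jones and Carlsson \cite{jones}, whose short proof we include. Geometrically decreasing weights play a related role in the coupling of many distributions \cite{li}.

\begin{lemma}[\cite{jones}]\label{lem:split}
Let $n_1,\dots,n_K$ be nonnegative integers with sum $N_K(M)-1$. Then $[M]$ can be split into possibly empty sets $I_1,\dots,I_K$ with $\sum_{m\in I_y}w_m=n_y$ for all $y$.
\end{lemma}
\begin{proof}
The case $M=0$ is trivial. For $M\ge1$, some $n_y$ is at least $w_M$. Otherwise the sum would be at most
\[
(w_M-1)+(K-1)(w_M-1)\le (w_M-1)+(N_K(M-1)-1)=N_K(M)-2 .
\]
Put $M$ in $I_y$, subtract $w_M$ from $n_y$, and apply induction.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $K\ge2$, $M\ge1$ and $N=N_K(M)$, and let $\bh$ be any probabilistic classifier.
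\begin{enumerate}
\item[(a)] For every distribution $\rho$ there is a REC $\bg$ of size $M$ such that
\[
\cR_\rho(\bg)\le\cR_\rho(\bh)+\frac1N-\frac1{\max\{K,N(N-1)\}} .
\]
\item[(b)] There is a REC $\bg$ of size $M$, depending only on $\bh$ and $M$, such that $\cR_\rho(\bg)\le\frac N{N-1}\cR_\rho(\bh)$ for all distributions, norms and budgets.
\end{enumerate}
In both cases the weights are $\mu_m=w_m/(N-1)$, and each member is a function of finitely many indicators $\ind{\bh(x)_y>\alpha}$.
\end{theorem}

\begin{proof}
Take $n=N-1$ and fix a draw $(S,\xi)$ in Lemma~\ref{lem:round}. At each $x$, the integers $f_y(\bh(x)_y)$ sum to at most $n$. Increase the first one so that they sum to $n$, and apply Lemma~\ref{lem:split}, with one fixed splitting for each of the finitely many possible integer vectors. Set $h_m(x)=y$ when $m\in I_y$. These classifiers are Borel and have the stated form, and their REC satisfies $\bg(x)_y\ge f_y(\bh(x)_y)/n$. Since $f_y$ is nondecreasing,
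\[
a_{\bg}(x,y)\ge f_y\big(a_{\bh}(x,y)\big)/n .
\]
By Fubini's theorem and Lemma~\ref{lem:round}(ii), the right-hand side has mean at least $1-\cR_\rho(\bh)-1/N+1/L$ over $(x,y)\sim\rho$ and $(S,\xi)$. Hence some draw satisfies (a).

For (b), take $\xi=0$. Then $f_y(q)\ge Nq-1$, so $1-a_{\bg}\le\frac Nn(1-a_{\bh})$ everywhere.
\end{proof}

\begin{remark}[The binary case]
For $K=2$ and $M=1$ we have $N=L=2$. The construction predicts class $2$ exactly when $\bh(x)_2>\alpha$, where $\alpha$ is uniform on $[0,1]$, and part (a) reads $\cR_\rho(\bg)\le\cR_\rho(\bh)$. This recovers the derandomization result of \cite{source}, with the same threshold classifiers.
\end{remark}

\begin{example}[Three classes]
For $M=1,\dots,10$, the values of $N_3(M)$ are $2,3,5,8,12,18,27,41,62,93$. Five classifiers with weights $(1,1,2,3,4)/11$ come within $5/66$ of any probabilistic classifier, and ten come within $1/93$.
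\end{example}

\subsection{The Exact Gap With Many Classes}\label{sec:exact}

At any input, a REC of size $M$ gives positive probability to at most $M$ labels. When $K\ge M(M+1)$, this observation already produces the worst case.

\begin{theorem}\label{thm:exact}
Let $K\ge M(M+1)$, and let $\cX=\R^d$ carry the $\ell_p$ norm, with $1<p<\infty$ and $d\ge K$. Then
\[
\Gamma(K,M)=\frac1{M+1}-\frac1K .
\]
For $p=\infty$, the gap $\Gamma(K,M)$ converges to this value as $d\to\infty$. In both cases the lower bound only requires $K\ge M+1$.
\end{theorem}

\begin{proof}[Proof sketch]
The upper bound is Theorem~\ref{thm:upper}(a). For $p<\infty$, we generalize the examples of \cite{trillos,unveiling} and place one point of each class so that any $M+1$ attack balls meet, but no $M+2$ do. A probabilistic classifier has accuracy $1/(M+1)$, while the robust scores of a REC sum to at most $1$. No such configuration of cubes exists when $K\ge M+2$, so for $p=\infty$ we replace it by a sparse random hypergraph.
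\end{proof}

\section{Distributions That Require Large Ensembles}\label{sec:lower}

Counting labels gives nothing once $M\ge K$. Jones and Carlsson \cite{jones} show that their partition is the smallest one that generates every integer vector exactly, but this does not bound the risk. A REC may choose its weights after seeing $\rho$, it pays only for its average error, and it need not resemble any prescribed probabilistic classifier.

We deal with the last point first. The next lemma forces every nearly optimal classifier to give probability close to a prescribed value $t$ to each of $k$ classes. Its constant does not depend on the denominator of $t$, which is what allows us to use exponentially small values.

\begin{lemma}\label{lem:force}
Let $\cX=\R^d$ with $d\ge2$ and any norm. Let $2\le k\le K-1$, and let $t\in[0,1/k]$ be dyadic. There are a finitely supported distribution $\rho_t$, whose optimal risk is attained, and a point $z_t$ such that every probabilistic classifier $\bg$ satisfies
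\[
\cR_{\rho_t}(\bg)-\cR^*_{\rho_t}\ \ge\ \frac1{23k}\sum_{y=1}^k\big|\bg(z_t)_y-t\big| .
\]
\end{lemma}

\begin{proof}[Proof sketch]
We arrange the data in a planar chain of blocks. Each block enforces a relation $t'=1-jt$ between two robust scores. The first block uses $j=k$, and the others use $j\in\{1,2\}$ until the value $1$ is reached. Errors are halved when they propagate back through a block with $j=2$. The blocks can therefore be given geometrically decreasing masses, and the length of the chain does not dilute the bound.
\end{proof}

For a REC with weights $\mu$, the numbers $\bg(z_t)_y$ are sums of disjoint groups of weights. This leads us to define
\[
D_\mu(t)=\min\Big\{\frac1k\sum_{y=1}^k\Big|\sum_{m\in I_y}\mu_m-t\Big|\ :\ I_1,\dots,I_k\subseteq[M]\text{ pairwise disjoint}\Big\}.
\]
A single distribution of $t$ is hard for all weight vectors at once.

\begin{lemma}\label{lem:test}
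Let $k\ge2$, $M\ge1$, $\theta=1+1/k$ and $A=1/(k\theta^M)$. There is a finitely supported distribution $\pi$ on the dyadic numbers in $[0,1/k]$ such that $\E_{t\sim\pi}D_\mu(t)\ge A/2000$ for every $\mu\in\Delta^M$.
\end{lemma}

Together, the two lemmas show that Theorem~\ref{thm:upper} has the right order for all $K\ge3$ and all $M$.

\begin{theorem}\label{thm:lower}
Let $\cX=\R^d$ with $d\ge2$, any norm and any $\epsilon>0$. For all $K\ge3$ and $M\ge1$,
\[
\frac{10^{-6}}{N_K(M)}\le\Gamma(K,M)\le\frac1{N_K(M)},
\qquad\text{and hence}\qquad
\Gamma(K,M)=\Theta\Big(\frac{(1-1/K)^M}{\min\{M,K\}}\Big).
\]
The lower bound is witnessed by a finitely supported distribution whose optimal risk is attained.
\end{theorem}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:upper}(a). For the lower bound, take $k=\min\{K-1,M+1\}\ge2$, and let $\pi$ and $A$ be as in Lemma~\ref{lem:test}. For $t$ in the support of $\pi$, translate the pairs $(\rho_t,z_t)$ so that the $\epsilon$-neighborhoods of the supports are pairwise disjoint. Put $\rho=\sum_t\pi(t)\rho_t$. Optimal classifiers for the components can be glued together, so $\cR_\rho^*=\sum_t\pi(t)\cR_{\rho_t}^*$, and this value is attained.

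Let $\bg$ be any REC with members $h_1,\dots,h_M$ and weights $\mu$. For each $t$, the sets $I_y=\{m:h_m(z_t)=y\}$ are disjoint. Lemmas~\ref{lem:force} and~\ref{lem:test} therefore give
\[
\cR_\rho(\bg)-\cR_\rho^*\ \ge\ \frac1{23}\,\E_{t\sim\pi}D_\mu(t)\ \ge\ \frac A{46000}.
\]
Finally, $N_K(M)=N_{k+1}(M)$, because either $k+1=K$ or both sides equal $M+1$. Since $M\ge k-1$, applying \eqref{eq:Nbounds} with $k+1$ classes gives $A\ge1/(eN_K(M))$. We conclude using $46000\,e<10^6$.
\end{proof}

\begin{remark}[Multiplicative guarantees]
Since $\cR_\rho^*\le1$, the same distribution shows that the factor $1+1/(N-1)$ in Theorem~\ref{thm:upper}(b) cannot be lowered below $1+10^{-6}/N$ when $K\ge3$, even if $\bg$ may depend on $\rho$.
\end{remark}

\section{Applications: Counting Classifiers and Random Bits}\label{sec:app}

Throughout this section, $K\ge3$ and $\cX=\R^d$ with $d\ge2$ and any norm.

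\begin{corollary}[Number of classifiers]\label{cor:size}
Let $M(\delta)$ be the least $M\ge1$ with $\Gamma(K,M)\le\delta$. Then
\[
M(\delta)=\Theta(1/\delta)\quad\text{for }\tfrac1K\le\delta\le1,
\qquad
M(\delta)=\frac{\ln\frac1{K\delta}}{\ln\frac K{K-1}}+O(K)\quad\text{for }0<\delta\le\tfrac1K .
\]
\end{corollary}

This logarithmic dependence on $1/\delta$ requires unequal weights, as the next result shows. Note that a classifier that reads at most $b$ fair bits per prediction is a uniform REC of size $2^b$.

\begin{corollary}[Uniform weights and random bits]\label{cor:bits}
If only uniform weights are allowed, the ensemble gap lies between $1/(92M)$ and $1/(M+1)$. In particular, the largest possible cost of using at most $b$ random bits is $\Theta(2^{-b})$.
\end{corollary}

The distribution in Theorem~\ref{thm:lower} depends on $M$, but the exponential rate also occurs for a fixed distribution.

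\begin{corollary}[One distribution for all sizes]\label{cor:one}
There is a countably supported $\rho$ for which no finite REC is optimal and $(\cR_\rho^M-\cR_\rho^*)^{1/M}\to1-1/K$ as $M\to\infty$.
\end{corollary}

\section{Conclusion and Future Work}

We extended the binary derandomization theorem of \cite{source} to any number of classes and any ensemble size. For $K\ge3$, the worst-case gap decreases like $1/M$ until $M$ reaches $K$, and geometrically with ratio $1-1/K$ after that. Thresholding with fixed weights achieves this rate, and no other ensemble improves it by more than a constant factor. Two questions remain open.

\textbf{Exact Constants.} For $3\le K<M(M+1)$ we have not determined the exact value of the gap. We did not try to optimize the constant $10^{-6}$, and the best constant may depend on the norm and the dimension.

\textbf{Regular Distributions.} Our hard distributions are discrete and use attack balls that touch exactly. It would be interesting to know whether smaller ensembles suffice under quantitative smoothness assumptions on the data.

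\begin{thebibliography}{99}
\bibitem{dai} S.~Dai et al. Characterizing the optimal 0-1 loss for multi-class classification with a test-time attacker. \emph{NeurIPS}, 2023. arXiv:2302.10722.
\bibitem{dbouk} H.~Dbouk and N.~Shanbhag. On the robustness of randomized ensembles to adversarial perturbations. \emph{ICML}, 2023. arXiv:2302.01375.
\bibitem{erdos} P.~Erd\H{o}s and A.~Hajnal. On chromatic number of graphs and set-systems. \emph{Acta Math. Acad. Sci. Hungar.}, 17, 1966.
\bibitem{feige} U.~Feige, Y.~Mansour and R.~Schapire. Robust inference for multiclass classification. \emph{ALT}, 2018.
\bibitem{fekete} S.~Fekete and J.~Schepers. New classes of fast lower bounds for bin packing problems. \emph{Mathematical Programming}, 91, 2001.
\bibitem{trillos} N.~Garc\'ia Trillos, M.~Jacobs and J.~Kim. The multimarginal optimal transport formulation of adversarial multiclass classification. \emph{JMLR}, 24, 2023.
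\bibitem{source} L.~Gnecco Heredia, M.~S. Pydi, L.~Meunier, B.~Negrevergne and Y.~Chevaleyre. On the role of randomization in adversarially robust classification. \emph{NeurIPS}, 2023. arXiv:2302.07221.
\bibitem{unveiling} L.~Gnecco Heredia, M.~Sammut, M.~S. Pydi, R.~Pinot, B.~Negrevergne and Y.~Chevaleyre. Unveiling the role of randomization in multiclass adversarial classification: insights from graph theory. \emph{AISTATS}, 2025. arXiv:2503.14299.
\bibitem{jones} B.~Jones and J.~G. Carlsson. Minimum size generating partitions and their application to demand fulfillment optimization problems. arXiv:1909.09363, 2019.
\bibitem{li} C.~T. Li. Efficient approximate minimum entropy coupling of multiple probability distributions. \emph{IEEE Trans. Inf. Theory}, 67, 2021.
\bibitem{meunier} L.~Meunier, M.~Scetbon, R.~Pinot, J.~Atif and Y.~Chevaleyre. Mixed Nash equilibria in the adversarial examples game. \emph{ICML}, 2021.
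\bibitem{pinot} R.~Pinot, R.~Ettedgui, G.~Rizk, Y.~Chevaleyre and J.~Atif. Randomization matters. How to defend against strong adversarial attacks. \emph{ICML}, 2020.
\bibitem{prusa} D.~Pr\r{u}\v{s}a and T.~Werner. Universality of the local marginal polytope. \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, 37, 2015.
\bibitem{szegedy} C.~Szegedy et al. Intriguing properties of neural networks. \emph{ICLR}, 2014.
\bibitem{zhang} Y.~Zhang, Y.~Zhu, Y.~Yang and P.~He. Countable conflict hypergraphs characterize hidden-seed randomized multiclass robustness. arXiv:2612.11274, 2026.
\end{thebibliography}

\appendix
\section{Proofs}\label{app}

When $\cX=\R^d$, rescaling the data changes $\epsilon$ to any other positive value. We therefore choose $\epsilon$ freely in the constructions below.

\subsection{Proof of Lemma~\ref{lem:round}}

(i) Put $b=1/N-\xi\ge0$. The thresholds are $\tau_{y,j}=jb+N\xi$, except that $\tau_{y,1}=b$ for $y\in S$. They are nondecreasing in $j$. Hence, writing $n_y=f_y(q_y)$, we have $q_y>\tau_{y,n_y}\ge n_yb$ whenever $n_y\ge1$.

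Suppose that $\sum_yn_y\ge N$. Since $|S|=N-1$, some $y$ has $n_y\ge2$, or has $n_y=1$ and $y\notin S$. For this $y$ we have $\tau_{y,n_y}=n_yb+N\xi$. This gives the contradiction
\[
1\ge\sum_{y:\,n_y\ge1}q_y>b\sum_yn_y+N\xi\ge Nb+N\xi=1 .
\]

(ii) We use $\Pr(y\in S)=n/L\le1/N$ and $L-n\ge n^2$, and distinguish three cases.

If $q\le1/N$, then
\[
\E f_y(q)\ge\frac nL\Pr\Big(\xi>\frac1N-q\Big)\ge\frac nL\Big(1-L\Big(\frac1N-q\Big)\Big)=n\Big(q-\frac1N+\frac1L\Big).
\]

If $q=1/N+z$ with $0<z\le1/N$, the first threshold alone gives
\[
\E f_y(q)\ge\frac nL+\Big(1-\frac nL\Big)\min\Big\{1,\frac{Lz}n\Big\}\ge\frac nL+nz ,
\]
because $1-n/L\ge n/N\ge nz$ and $(L-n)z/n\ge nz$.

Finally, let $q=j/N+z$ with $2\le j\le n$ and $0<z\le1/N$. For $i<j$ we have $\tau_{y,i}\le i/N+n/L\le j/N<q$. Moreover, $\Pr(\tau_{y,j}<q)=\min\{1,Lz/(N-j)\}\ge Nz$. Thus $\E f_y(q)\ge j-1+Nz=Nq-1$, and
\[
Nq-1-n\Big(q-\frac1N+\frac1L\Big)=q-\frac1N-\frac nL\ge q-\frac2N\ge0 .
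\]
This proves (ii). \qed

\subsection{Proof of Theorem~\ref{thm:exact}}

Put $N=M+1\le K$. Then $N_K(M)=N$, so Theorem~\ref{thm:upper}(a) gives the upper bound when $K\ge M(M+1)$. The lower bounds use three observations.
\begin{enumerate}
\item[(F1)] Suppose that the data have finite support and no input lies in more than $N$ attack balls. Giving probability at least $1/N$ to the label of each ball containing the input yields accuracy at least $1/N$.
\item[(F2)] Suppose that the balls of $N$ points with distinct labels have a common point. Evaluating a REC of size $M$ there shows that their robust scores sum to at most $1$ and that one of them is zero.
\item[(F3)] Let $b_1,\dots,b_K\ge0$, and suppose that any $N$ of them sum to at most $1$ and include a zero. Then fewer than $N$ are positive, so $\sum_yb_y\le1$.
\end{enumerate}

\paragraph{The case $1<p<\infty$.} Let $\rho$ be uniform on the pairs $(e_y,y)$, $y\in[K]$, where the $e_y$ are standard basis vectors. Let $r_j$ be the least radius of a ball containing $j$ given basis vectors. We may set the other coordinates of its center to zero and, by convexity, average the center over permutations of the $j$ coordinates. Thus
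\[
r_j^p=\min_{\alpha\in\R}\big(|1-\alpha|^p+(j-1)|\alpha|^p\big).
\]
The minimizer is nonzero, since the derivative at $0$ is $-p$. Hence $r_{j+1}>r_j$. With $\epsilon=r_N$, any $N$ attack balls meet and no $N+1$ do. By (F1), $\cR_\rho^*\le1-1/N$. By (F2) and (F3), $\cR_\rho^M\ge1-1/K$.

\paragraph{The case $p=\infty$.} We use the deletion method for hypergraphs without short cycles \cite{erdos}. Fix $\eta\in(0,1/2)$ and take $\nu$ vertices of each label, with $\nu\to\infty$. Make each set of $N$ vertices with distinct labels an edge, independently with probability $\nu^{5/4-N}$. By a union bound, the following property fails with probability at most $2^{K\nu}\exp(-\eta^N\nu^{5/4})=o(1)$:
\begin{quote}
($*$) For any $N$ sets of $\lceil\eta\nu\rceil$ vertices, taken from $N$ different classes, some edge has one vertex in each set.
\end{quote}
A cycle of length $l$ is a cyclic sequence of $l$ distinct edges in which consecutive edges are linked by $l$ distinct shared vertices. It covers at most $l(N-1)$ vertices. The expected number of cycles of length $2$ or $3$ is therefore at most $C_K\nu^{3/4}$, where $C_K$ depends only on $K$. By Markov's inequality, some outcome satisfies ($*$) and has $o(\nu)$ such cycles. Delete $o(\nu)$ vertices, equally many from each class, to destroy them. The induced hypergraph on the remaining set $V$ still satisfies ($*$).

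Call two vertices adjacent if they share an edge. If $u$ and $v$ lie in an edge $E$, a common neighbor outside $E$ would create a cycle of length $2$ or $3$. Hence every clique has at most $N$ vertices. Let $\operatorname{dist}$ be the metric equal to $1$ on adjacent pairs and to $2$ on other distinct pairs. The map $v\mapsto(\operatorname{dist}(v,u))_{u\in V}$, padded with zeros, embeds $V$ isometrically in $\ell_\infty^d$ for every $d\ge|V|$. Let $\rho$ be uniform on the labeled image, and let $\epsilon=1/2$. Axis-parallel cubes have a common point exactly when they meet pairwise, so a family of attack balls meets exactly when it comes from a clique. By (F1), $\cR_\rho^*\le1-1/N$.

Given a REC of size $M$, let $b_y$ be the $\lceil\eta\nu\rceil$-th largest robust score in class $y$. By ($*$) and (F2), these numbers satisfy the hypothesis of (F3). The mean score in class $y$ is at most $b_y+\eta+o(1)$, so the accuracy is at most $1/K+\eta+o(1)$. Since $\eta$ is arbitrary, the result follows. \qed

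\subsection{Proof of Lemma~\ref{lem:force}}

Encoding linear relations by small three-label gadgets is an idea used for a different linear program in \cite{prusa}. The optimal classifier in Step 3 is the standard one associated with a fractional packing \cite{feige,dai}. We take $\epsilon=1/2$.

\paragraph{Step 1: Coordinates.} Let $u$ be a point of the unit ball with largest Euclidean length. Then $\|u\|=1$, and $\|x\|\ge\|x\|_2/\|u\|_2$ for all $x$. Choose $v$ orthogonal to $u$ in the Euclidean sense, with $\|v\|=1$, and write $(\alpha,\beta)$ for $\alpha u+\beta v$. We have
\begin{equation}\label{eq:norm}
|\alpha|\le\|(\alpha,\beta)\|\le|\alpha|+|\beta|,\qquad\text{and the first inequality is strict if }\beta\ne0 .
\end{equation}

\paragraph{Step 2: The chain.} Set $t_0=t$, $j_1=k$ and $t_1=1-kt$. For $i\ge1$, stop if $t_i=1$. Otherwise put
\[
j_{i+1}=\begin{cases}2&\text{if }t_i\le1/2,\\1&\text{if }t_i>1/2,\end{cases}
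\qquad t_{i+1}=1-j_{i+1}t_i .
\]
All $t_i$ are dyadic and lie in $[0,1]$. A step with $j=1$ preserves the denominator and is followed by a step with $j=2$. A step with $j=2$ either halves the denominator or sends $0$ to $1$. So the process stops at some $J\ge1$ with $t_J=1$.

For $0\le i\le J$, place a point $x_i=(5i/2,0)$, with label $K$ if $i$ is odd and label $1$ if $i$ is even. For $i\in[J]$ and $s\in[j_i]$, place the points
\[
b_{i,s}=x_{i-1}+\Big(\frac34,\frac s{4K}\Big),\qquad c_{i,s}=x_{i-1}+\Big(\frac74,\frac s{4K}\Big).
\]
The point $b_{i,s}$ has the same label as $x_i$. The point $c_{i,s}$ has the $s$-th smallest of the other labels, which exists because $j_i\le K-1$. In particular, $c_{1,s}$ has label $s$. Let $V$ be the set of all these labeled points. The \emph{cells of block $i$} are
\[
\{x_{i-1},b_{i,s}\}\ \ (s\in[j_i]),\qquad
\{b_{i,s},c_{i,s}\}\ \ (s\in[j_i]),\qquad
C_i=\{c_{i,1},\dots,c_{i,j_i},x_i\}.
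\]
We add the \emph{terminal cell} $\{x_J\}$. The cells have two properties.
\begin{enumerate}
\item[(P1)] The points of a cell have distinct labels, and their attack balls have a common point.
\item[(P2)] Every subset of $V$ with distinct labels and pairwise distances at most $1$ lies in a cell.
\end{enumerate}
To check them, group the points into columns by their first coordinate. The gaps between consecutive columns repeat the pattern $3/4,1,3/4$, and all second coordinates lie in $[0,1/4]$.

For (P1), the labels are distinct by construction. If a cell occupies two columns with gap $3/4$, the point halfway between the columns at height $1/8$ is within $3/8+1/8=\epsilon$ of all its points. For $\{b_{i,s},c_{i,s}\}$, use the midpoint.

For (P2), \eqref{eq:norm} confines the subset to two consecutive columns. It contains at most one point $b_{i,s}$, since those in one column share a label. If it contains none, it lies in $\{x_0\}$ or in some $C_i$. If it contains $b_{i,s}$, the strict inequality in \eqref{eq:norm} excludes $c_{i,s'}$ for $s'\ne s$, so it lies in $\{x_{i-1},b_{i,s}\}$ or in $\{b_{i,s},c_{i,s}\}$.

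\paragraph{Step 3: The distribution and its optimal risk.} Let $\lambda_1=1$ and $\lambda_i=1/(j_2\cdots j_i)$ for $i\ge2$. Give each cell $C$ a weight $\omega_C$, equal to $2$ in block $1$, to $\lambda_i$ in block $i\ge2$, and to $\lambda_J$ for the terminal cell. For $x\in V$, define
\[
\rho_t(x)=\frac1Z\sum_{C\ni x}\omega_C,\qquad Z=\sum_C\omega_C|C| .
\]
The sizes of the cells of block $i$ sum to $5j_i+1$. Among the blocks $i\ge2$, those with $j_i=2$ have distinct weights in $\{1/2,1/4,\dots\}$. Those with $j_i=1$ are never consecutive, so they have distinct weights in $\{1,1/2,\dots\}$. Hence
\begin{equation}\label{eq:Z}
Z\le2(5k+1)+11+12+1=10k+26\le23k .
\end{equation}

Given a classifier $\bg$, write $a(x)$ for its robust score at the labeled point $x\in V$. Define the slack of a cell by $\sigma_C=1-\sum_{x\in C}a(x)$. By (P1), $\sigma_C\ge0$. The accuracy of $\bg$ is $Z^{-1}\sum_C\omega_C(1-\sigma_C)$.

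Some classifier has all its slacks equal to zero. Indeed, the values
\[
a^*(x_i)=t_i,\qquad a^*(b_{i,s})=1-t_{i-1},\qquad a^*(c_{i,s})=t_{i-1}
\]
are nonnegative and sum to $1$ on every cell. At an input $z$, give label $y$ the largest value $a^*(x)$ among points $x\in V$ of label $y$ with $z\in B_\epsilon(x)$, or $0$ if there is no such point. By (P2), these numbers sum to at most $1$. Give the remainder to label $1$. This Borel classifier has $a\ge a^*$, so its slacks vanish. It is therefore optimal, and every $\bg$ satisfies
\begin{equation}\label{eq:slack}
\cR_{\rho_t}(\bg)-\cR^*_{\rho_t}=\frac1Z\sum_C\omega_C\sigma_C .
\end{equation}

\paragraph{Step 4: Propagating errors.} Let $P_i$ be the total slack of the cells of block $i$ other than $C_i$. Put $S_i=P_i+\sigma_{C_i}$ and $\delta_i=|a(x_i)-t_i|$. Since
\[
a(c_{i,s})-a(x_{i-1})=\sigma_{\{x_{i-1},b_{i,s}\}}-\sigma_{\{b_{i,s},c_{i,s}\}},
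\]
we have $\sum_s|a(c_{i,s})-a(x_{i-1})|\le P_i$. It follows that $|j_ia(x_{i-1})+a(x_i)-1|\le S_i$. Comparing with $j_it_{i-1}+t_i=1$ gives
\begin{equation}\label{eq:rec}
j_i\delta_{i-1}\le\delta_i+S_i\qquad(i\in[J]).
\end{equation}
Also, $\delta_J=\sigma_{\{x_J\}}$. Iterating \eqref{eq:rec} for $i\ge2$ yields $\delta_1\le\sum_{i=2}^J\lambda_iS_i+\lambda_J\sigma_{\{x_J\}}$.

Let $z_t$ be a common point of the attack balls of $C_1$. We have $\bg(z_t)_s\ge a(c_{1,s})$ for $s\in[k]$, and $\bg(z_t)_K\ge a(x_1)$. Thus $\sum_{s=1}^k|\bg(z_t)_s-a(c_{1,s})|\le\sigma_{C_1}$. By the triangle inequality and \eqref{eq:rec} with $i=1$,
\[
\sum_{s=1}^k|\bg(z_t)_s-t|\le\sigma_{C_1}+P_1+k\delta_0\le2S_1+\delta_1\le\sum_C\omega_C\sigma_C .
\]
Together with \eqref{eq:Z} and \eqref{eq:slack}, this proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:test}}

Let $\varphi=1+3/(4k)$. Then $\theta^{3/4}\le\varphi\le\theta$, where the first inequality holds by concavity. Define
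\[
s_m=A(\theta^m-\varphi^m),\qquad r_m=k(s_{m+1}-s_m)=A\big(\theta^m-\tfrac34\varphi^m\big).
\]
For $0\le m<M$, we have
\begin{equation}\label{eq:window}
s_m\ge0,\qquad r_m-s_m=\tfrac14A\varphi^m\ge\tfrac14A\theta^{3m/4},\qquad r_m+\tfrac34A\le A\theta^m\le\tfrac1k .
\end{equation}

\paragraph{Step 1: Every weight vector fails on some interval.} Sort the weights and index them as $\mu_0\le\dots\le\mu_{M-1}$. Since $\sum_{m<M}r_m=ks_M<1$, there is a least $m$ with $\mu_m\ge r_m$. Write $s=s_m$ and $r=r_m$. The weights of index below $m$ have total at most $\sum_{i<m}r_i=ks$, and each of the others is at least $r$.

Let $t\in[s,r]$, and consider $k$ disjoint groups of weights. Suppose that $\beta k$ of them contain a weight of index at least $m$. Each of these exceeds $t$ by at least $r-t$. The other $(1-\beta)k$ groups have total weight at most $ks$. The average error is therefore at least
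\[
\beta(r-t)+\big((1-\beta)t-s\big)_+
\ \ge\ \beta(r-t)+\frac{r-t}r\,(t-s-\beta t)
\ \ge\ \frac{(r-t)(t-s)}r ,
\]
where both inequalities use $0\le t\le r$. Integrating and using \eqref{eq:window}, we obtain
\begin{equation}\label{eq:int}
\int_s^rD_\mu(t)\,dt\ \ge\ \frac{(r-s)^3}{6r}\ \ge\ \frac{A^2\theta^{5m/4}}{384}.
\end{equation}

\paragraph{Step 2: One distribution detects all these intervals.} Put $B=3A/4$, and let $T$ have density $\frac14B^{1/4}(t+B)^{-5/4}$ on $[0,\infty)$. This law does not depend on $\mu$. By \eqref{eq:window}, we have $[s,r]\subseteq[0,1/k]$, and the density on $[s,r]$ is at least $(3/4)^{1/4}/(4A\theta^{5m/4})$. With \eqref{eq:int}, this gives
\[
\E\,D_\mu\big(\min\{T,1/k\}\big)\ \ge\ \frac{(3/4)^{1/4}}{1536}\,A\ >\ \frac A{1700}.
\]
Each $D_\mu$ is $1$-Lipschitz, as a minimum of $1$-Lipschitz functions. Round $\min\{T,1/k\}$ down to a dyadic grid of mesh smaller than $A/1700-A/2000$. The law $\pi$ of the rounded variable has the required properties. \qed

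\subsection{Proofs of the Corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:size}]
By Theorem~\ref{thm:lower}, the condition $N_K(M)\ge1/\delta$ is sufficient for $\Gamma(K,M)\le\delta$, and $N_K(M)\ge10^{-6}/\delta$ is necessary.

Let $\delta\ge1/K$. Then $M=\lceil1/\delta\rceil$ suffices, because $N_K(M)\ge M+1$. By \eqref{eq:Nbounds}, any sufficient $M$ satisfies $M\ge K\ge1/\delta$ or $2M\ge M+1\ge10^{-6}/\delta$.

Let $\delta\le1/K$, and put $\theta=K/(K-1)$ and $M_0=\ln(1/(K\delta))/\ln\theta$. For $M\ge K-1$ we have $N_K(M)\ge K\theta^{M-K+1}$, so $M=\lceil M_0\rceil+K-1$ suffices. Conversely, $N_K(M)\le K\theta^M$ for all $M$, and $1/\ln\theta\le K$. Hence $M\ge M_0-K\ln10^6$ is necessary.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bits}]
For the upper bound, repeat the proof of Theorem~\ref{thm:upper}(a) with $n=M$ and $N=M+1$. With $M$ equal weights, the splitting step is trivial.

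For the lower bound, apply Lemma~\ref{lem:force} with $k=2$ and a dyadic $t\in[1/(4M),1/(2M)]$. The class probabilities of a uniform REC are multiples of $1/M$, so each is at distance at least $1/(4M)$ from $t$. The excess risk is therefore at least $1/(92M)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:one}]
Let $\rho^{(M)}$ be the distribution of Theorem~\ref{thm:lower} for size $M$. Translate these distributions so that the $\epsilon$-neighborhoods of their supports are disjoint, and put $\rho=\sum_{M\ge1}\rho^{(M)}/(M(M+1))$. Gluing optimal classifiers shows that the excess risk under $\rho$ is the weighted sum of the excess risks under the components. Hence
\[
\frac{10^{-6}}{M(M+1)N_K(M)}\le\cR_\rho^M-\cR_\rho^*\le\frac1{N_K(M)}
\]
for every $M$, and \eqref{eq:Nbounds} gives the limit.
\end{proof}

\end{document}
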